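# The Price of Not Sampling: Tight Regret Bounds for Reinforcement Learning with Reference Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling for reinforcement learning (PSRL) explores by planning in a freshly drawn model in every episode. Conservative Dual Policy Optimization (CDPO) replaces the draw by a steady reference model and is claimed to match PSRL's Bayesian regret within a factor of 3. We show that this claim fails, and we determine what the best possible reference design achieves. For $d$-dimensional model classes of small eluder dimension, $T$ episodes and $Q$ calls to a planner, the minimax Bayesian regret is $\tilde\Theta(\sqrt T+TQ^{-1/d})$ without sampling and $\tilde\Theta(\sqrt T+TQ^{-1-1/d})$ with it. For linear models with Gaussian noise, $1/d$ becomes $2/d$. At CDPO's planning budget, sampling can therefore be abandoned exactly when $d\le2$, or $d\le4$ in the linear-Gaussian case. The lower bounds allow arbitrary mixtures of models, trust regions and value-gradient queries. For $Q\le T$, the general rates are attained by a model learner that never sees a reward or a value.

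## 1 Introduction

Many model-based algorithms explore only through the model that they hand to a planner. PSRL hands over a posterior draw and has Bayesian regret $\tilde O(\sqrt{d_Ed\,T})$, where $d_E$ and $d$ are the eluder and Kolmogorov dimensions of the model class [2]. Zhang [1] argues that these draws destabilize learning. CDPO instead plans in a *reference model*, such as the least squares estimate, and then maximizes the posterior expected value in a trust region. It is claimed that any reference in the confidence set preserves the regret of PSRL, and better reference designs are proposed as future work.

A two-model example refutes the claim (Section 3). The larger question is whether a better design can rescue it. A reference could cycle through plausible models, average them, or follow value gradients towards optimism.

In this work, we answer the question for all such designs. We consider algorithms that consult the reward through at most $Q$ planning or evaluation calls and execute policies returned by the planner. Let $\alpha=1$ for general model classes and $\alpha=2$ for linear-Gaussian ones. Up to logarithms, the minimax rates are as follows.

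| Criterion | Regret | Calls needed for $\sqrt T$ regret |
|---|---|---|
| Bayesian, without sampling | $\sqrt T+TQ^{-\alpha/d}$ | $T^{d/(2\alpha)}$ |
| Bayesian, with sampling | $\sqrt T+TQ^{-1-\alpha/d}$ | $T^{d/(2d+2\alpha)}$ |
| Worst case, with or without sampling | $\sqrt T+TQ^{-\alpha/d}$ | $T^{d/(2\alpha)}$ |

Removing sampling thus moves the dimension from the coefficient of the regret into its exponent, even when $d_E=1$. The factor 3 must be replaced by at least $T/24$ for every sampling-free design. Steadiness also has an exact price: for $\sqrt T$ Bayesian regret, a reference chosen without reward information needs $\tilde\Theta(T^{d/(2d+2)})$ changes.

Earlier work shows that particular greedy or sampling rules fail [4, 5, 7, 8]. To our knowledge, these are the first matching bounds over all ways of choosing the planner's model.

## 2 Background

### 2.1 Model-Based Reinforcement Learning

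An episode has $H$ transitions and starts at a fixed state $s_0\in\mathbb R^n$. Writing $z_h=(h,s_h,a_h)$, the dynamics are
$$s_{h+1}=f^*(z_h)+\xi_h .$$
The model $f^*$ lies in a known class $\mathcal F$. The noise is i.i.d. with a known, centered, $\sigma$-sub-Gaussian law, which may be degenerate. The return is $\sum_{h<H}r(z_h)+r(s_H)$.

Policies are Markov and may be stochastic. Let $V^f_\pi$ be the expected return of $\pi$ in model $f$, let $U(f)=\max_\pi V_\pi^f$, and let $\pi_f$ be the maximizer returned by the planner. We assume the usual measurability and integrability, that optima are attained, and that ties are broken by fixed rules.

### 2.2 Cumulative Regret and Model Complexity

For $T\ge2$, the regret at $f^*$ is $\mathbb E\sum_{t\le T}(U(f^*)-V^{f^*}_{\pi_t})$. The Bayesian regret averages it over a known prior $\phi$. The worst-case regret maximizes it over $f^*\in\mathcal F$.

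**Assumption 2.1 (Lipschitz Value).** For every $f\in\mathcal F$, policy $\pi$ and $1\le h\le H$, the value-to-go $V^f_{\pi,h}$ is $L$-Lipschitz in the state.

**Assumption 2.2 (Dimension).** In the norm $\|f\|_\infty=\sup_z\|f(z)\|$, the class $\mathcal F$ has diameter at most 1. For every integer $m\geq1$, it is covered by $m$ sets of diameter at most $cm^{-1/d}$. Here $c\ge1$ and $d$ is a positive integer.

A problem is *linear-Gaussian* if $\xi_h\sim N(0,\sigma^2I)$ with $\sigma>0$ and $f_\theta(z)=f_0(z)+\Phi(z)\theta$. Here $\|\Phi(z)\|_{\rm op}\le1$, and $\theta$ ranges over a compact convex set $\Theta\subset\mathbb R^d$ of diameter at most 1. Assumption 2.2 then holds with $c=6$.

A point $z$ is *$\epsilon$-independent* of a sequence if some $f,g\in\mathcal F$ have total squared discrepancy at most $\epsilon^2$ on the sequence while $\|f(z)-g(z)\|>\epsilon$. Let $d_E\ge1$ bound the length of every sequence whose points are $\epsilon$-independent of their predecessors, for any $\epsilon\ge1/(HT)$. This is the eluder dimension [2, 3].

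## 3 Exploration Through a Reference Model

We review three mechanisms and then define a common interface for studying them.

**Greedy and Conservative Updates.** Maximizing estimated or posterior expected value can stop exploration [4, 5]. Composing the two, as CDPO does, fails as well.

Take the discounted setting of [1] with states $0,\dots,4$ and no noise. From state 0, the action *stay* leads to 1. The action *go* leads to 2 in one model and to 3 in the other, and the prior is uniform. All other transitions lead to the absorbing state 4. Set $r(0)=r(4)=0$ and $r(1)=2/3$.

Until *go* is tried, both models fit the data perfectly. By symmetry, suppose that least squares selects the one leading to 2, and set $r(2)=0$, $r(3)=1$. The referential update chooses *stay*. So does the conservative update, for every trust-region radius, because $1/2<2/3$. The Bayesian regret of CDPO is $\gamma T/6$. PSRL stays once on average and then identifies the model, so its regret is at most $\gamma/6+\gamma/3$.

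This contradicts the regret theorems in [1, §5.1 and §5.3]. Their proofs sum confidence widths along policies that are never executed, whereas the width-sum lemma applies to visited points.

**Optimism.** Maximizing $U$ over a confidence set gives $\tilde O(\sqrt T)$ regret without sampling. Osband and Van Roy [2] remark that this is intractable even with a planner. Our bounds quantify the obstacle and extend it to every alternative search over models.

**Posterior Sampling.** PSRL makes $T$ planning calls. Rarer resampling has been analyzed for tabular problems [9] and under a posterior concentration assumption [10]. Particular versions of Thompson sampling are known to have poor worst-case regret [7, 8].

**Definition 3.1 (Reference-Model Algorithm).** An algorithm with budget $Q$ knows $\mathcal F$, $\phi$, $T$ and the noise law, observes its transitions, and has unlimited computation. It accesses $r$ through at most $Q$ adaptive calls, whatever the answers. There are two kinds of call.

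- *Planning.* The algorithm submits a distribution $\mu$ on $\mathcal F$ and a policy set $\Pi$. The set either consists of all policies or contains a previously returned policy. The algorithm receives a maximizer of $\int V^f_\pi\,d\mu(f)$ over $\Pi$, and the maximum.
- *Evaluation.* The algorithm submits any real linear functional of $r$ and receives its value. Examples are $r(z)$, $V^f_\pi$, and a coordinate of a policy or model gradient.

Every executed policy must have been returned by a planning call.

The algorithm *uses $b$ bits* if its decisions are determined by $b$ fair bits, the episode number, the answers, and those past transitions at which some two models in $\mathcal F$ disagree. It is *sampling-free* if $b=0$.

Transitions at which all models agree carry only noise, so using them would amount to flipping coins. In our noiseless lower bound, every deterministic algorithm is sampling-free.

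CDPO, with exact posterior expectations as analyzed in [1], makes two planning calls per episode. The first uses a point mass, and the second uses the posterior and a trust region. On the instances below it is therefore a sampling-free algorithm with $Q=2T$, for any reference determined by the episode number and the informative transitions.

## 4 Reference Search

### 4.1 Framework

Both of our algorithms run in epochs. At the start of an epoch, compute the least squares estimate $\hat f$ and freeze
$$\mathcal G=\Big\{f\in\mathcal F:\sum_{z\text{ visited}}\|f(z)-\hat f(z)\|^2\le\beta\Big\},\qquad \omega(z)=\sup_{f,g\in\mathcal G}\|f(z)-g(z)\|.$$
The radius $\beta=\tilde O(H+\sigma^2d)$ is given in Lemma B.2. The epoch ends after the episode in which the sum of $\omega(z)^2$ over the epoch's transitions reaches $\beta$. Put
$$J=\lceil15d_E\ln(HT)\rceil+1,\qquad W=\sqrt{HTJ\beta},\qquad S=\lceil\log_2T\rceil+1.$$
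By Lemma B.3, there are at most $J$ epochs and the visited widths sum to at most $W$.

Lemma B.4 constructs, without using $r$, at most $M$ models in $\mathcal G$ whose best value is within $\epsilon_M$ of $\sup_{\mathcal G}U$. Here
$$\epsilon_M=cLHM^{-1/d}\ \text{ in general},\qquad \epsilon_M=18\Lambda M^{-2/d}\ \text{ for linear-Gaussian problems},$$
with $\Lambda=HL+3H^{3/2}L/\sigma$.

**Algorithm 1 (Reference Search).** In each epoch:

1. List the models given by Lemma B.4.
2. If sampling is allowed, draw $M$ models independently from the posterior and add those in $\mathcal G$.
3. Plan in every listed model. Throughout the epoch, execute $\pi_f$ for the listed $f$ with the largest $U(f)$.

### 4.2 A Reward-Blind Algorithm

Algorithm 1 compares values, which a least squares or posterior sampling learner never does. Our second algorithm sees only trajectories. It keeps a reference for as long as the planner's response keeps reaching uncertain transitions. References from finer nets are tested against smaller caps, which makes them cheap to dismiss.

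**Algorithm 2 (Blind Reference Search).** Let $M=2^{\bar k}$ and $\lambda=\ln(QT)$. In each epoch:

1. For $k=0,\dots,\bar k$, set $\delta_k=\min\{1,c2^{-k/d}\}$. List a $\delta_k$-net of $\mathcal G$ with at most $2^k$ members of $\mathcal G$, and give each of these entries the cap $\kappa=2\delta_k$.
2. If sampling is allowed, draw $M$ models independently from the posterior and add those in $\mathcal G$, with cap $\kappa=1$.
3. For $\tau=H,H/2,H/4,\dots$, sweep through the entries $(f,\kappa)$ with $H\kappa\ge\tau$. To *visit* an entry, make $f$ the reference and execute $\pi_f$ repeatedly, scoring each episode by
$$X=\sum_{h<H}\min\{\kappa,\omega(z_h)\}.$$
Dismiss the entry for this sweep as soon as the total score of the visit's first $\nu$ episodes is below $\tau\nu-\lambda H\kappa$.

The end of the epoch interrupts the current visit. Each visit costs one planning call.

## 5 Analysis

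We first separate sampling-free algorithms from PSRL. We then bound what sampling can achieve, and finally show that the bounds are attained. Proofs not given here are in Appendix A.

### 5.1 Separation between Sampling-Free Algorithms and PSRL

Let $\Theta\subset\mathbb R^d$ be the centered ball of diameter 1. For an integer $K\geq1$, let $\rho=\frac14K^{-1/d}$. A maximal $2\rho$-separated subset of $\Theta$ is a $2\rho$-cover, so by volume it has at least $K$ points. Choose $\theta_1,\dots,\theta_K$ among them and let $\phi$ be uniform on these.

We use two instances with $H=1$, so a policy is a distribution over actions. In both, the reward $r_x$ is affine in a vector $x\in[-1,1]^K$.

**Instance I (no noise, two actions).** Let $\Delta=\rho$. The action *stay* pays $\Delta/2$ and leads to $2e_1$. The action *go* pays 0 and leads to $\theta$. The terminal reward is $\sum_ix_i(\rho-\|s-\theta_i\|)_+$.

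**Instance II (linear-Gaussian).** Let $\psi(u)=\mathbb E\|ue_1+\xi\|-\mathbb E\|\xi\|$ and $\Delta=\psi(\rho)$. The action *stay* pays $\Delta/2$ and leads to $\xi$. Action $i\in\{1,\dots,K\}$ pays $\Delta x_i$ and leads to $\theta-\theta_i+\xi$. The terminal reward is $-\|s\|$.

The function $\psi$ is smooth, even and convex, with $\psi''(0)=\mathbb E\|\xi\|/(d\sigma^2)>0$. Hence $\Delta\ge c_{d,\sigma}K^{-2/d}$ in Instance II, for a constant $c_{d,\sigma}>0$.

Both instances have $L=1$; in Instance I this uses the disjointness of the bumps. Both have $d_E=1$, because $f_\theta-f_{\theta'}$ vanishes at *stay* and equals $\theta-\theta'$ at every other action. They also share three properties.

- **(P1)** The transition and value of *stay* depend on neither $\theta$ nor $x$.
- **(P2)** Each $\mu$ determines a vector $p(\mu)\ge0$ with $\|p(\mu)\|_1\le1$ such that *stay* is uniquely optimal under $\mu$ whenever $\langle p(\mu),x\rangle<1/2$.
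- **(P3)** Under $\theta_i$, playing *stay* has regret at least $\Delta(x_i-1/2)$.

Only (P2) needs an argument. In Instance I, *go* has value $\Delta\langle p,x\rangle$, where $p_i=\int(1-\|\theta-\theta_i\|/\rho)_+\,d\mu$.

In Instance II, let $\bar\theta$ be the mean of $\mu$. By Jensen's inequality, the advantage of action $i$ over *stay* is at most $\Delta(x_i-\frac12)-\psi(\|\bar\theta-\theta_i\|)$. This is negative unless $\|\bar\theta-\theta_i\|<\rho$, which holds for at most one $i$. Take $p=e_i$ for that index, or $p=0$ if there is none.

Define the *idle run* for $x$ by answering every planning call with *stay* and its value, and every evaluation call correctly for $r_x$. By (P1), its law does not depend on $\theta$. By (P2) and induction on the calls:

> $(\ast)$ If every planning call in the idle run has $\langle p(\mu),x\rangle<1/2$, then the true run with the same randomness is the idle run.

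Indeed, as long as only *stay* has been returned, every admissible $\Pi$ contains it.

**Theorem 5.1 (No Sampling-Free Reference Matches PSRL).** Let $K=2^{b+1}Q$. On either instance, for every algorithm with budget $Q$ that uses $b$ bits, some $x\in[-1,1]^K$ forces Bayesian regret at least $T\Delta/8$. On Instance I this is at least
$$\frac{T}{64}\,(2^bQ)^{-1/d},$$
and it is at least $T/24$ times the Bayesian regret of PSRL on the same problem.

*Proof.* For each of the $2^b$ seeds, the calls in the idle run for $x=0$ form a fixed sequence. For each planning call, impose the equation $\langle p(\mu),x\rangle=0$. For each evaluation call $\ell$, impose $\ell(r_x)=\ell(r_0)$. These are at most $K/2$ homogeneous linear equations. Any solution has the same idle runs as $x=0$, so by $(\ast)$ the algorithm always plays *stay*.

Let $x$ be an extreme point of the set of solutions in $[-1,1]^K$. If more than $K/2$ coordinates lay in $(-1,1)$, some nonzero solution would be supported on them, contradicting extremality. So at least $K/2$ coordinates equal $\pm1$. After replacing $x$ by $-x$ if necessary, at least $K/4$ equal 1. By (P3), the Bayesian regret is at least $T\cdot\frac14\cdot\frac\Delta2$.

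On Instance I, PSRL chooses *go* with probability at least $1/4$ per episode until it first does so. It therefore stays at most three times in expectation beforehand, at cost at most $\Delta/2$ each. The first *go* costs at most $3\Delta/2$ and reveals $\theta$. Its regret is at most $3\Delta$. ∎

The constants for Instance I do not depend on $d$. In particular, the regret is at least $T/128$ whenever $2^bQ\le2^d$.

### 5.2 The Limits of Sampling

**Theorem 5.2 (Lower Bound with Unlimited Randomness).** Let $K=O(Q\log 2Q)$ be the least positive integer with $K\ge400Q\ln(8K)$. On either instance, for every algorithm with budget $Q$, some $x\in[-1,1]^K$ forces worst-case regret at least $T\Delta/12$ and Bayesian regret at least $T\Delta/(12K)$.

The proof hides a single good model. Exact evaluation calls could locate an isolated good model at once, so we mask it with a small Gaussian background.

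### 5.3 Optimality of Reference Search

**Theorem 5.3 (Regret of Reference Search).** Suppose Assumptions 2.1 and 2.2 hold, and let $M=\lfloor Q/(2J)\rfloor\ge1$. Algorithm 1 has budget $Q$. Without posterior draws it is sampling-free, and its worst-case regret is at most
$$LW+2LH+T\epsilon_M.$$
With posterior draws, its Bayesian regret is at most $LW+2LH+TJ\epsilon_M/M$ for every prior.

**Theorem 5.4 (Values Are Not Needed).** Suppose Assumptions 2.1 and 2.2 hold and $3JS\le Q\le T$. Let $M$ be the largest power of two with $3MJS\le Q$, and let $\epsilon_M=cLHM^{-1/d}$. Algorithm 2 sets its reference at most $Q$ times. Without posterior draws it is sampling-free, and its worst-case regret is
$$\tilde O(LW+T\epsilon_M).$$
With posterior draws, its Bayesian regret is $\tilde O(LW+cLHQ+TJ\epsilon_M/M)$. Here $\tilde O$ hides only absolute constants and powers of $\log T$.

**Corollary 5.5 (Minimax Rates).** Fix $d$, $\sigma>0$, $L\ge1$ and $c\ge6$. Consider problems with bounded horizon, state dimension at most a fixed $n\ge d$, and $d_E$ at most polylogarithmic in $T$. For all $Q\ge1$, the minimax regrets of reference-model algorithms are those in the table of Section 1, up to factors polylogarithmic in $T$. For $\alpha=1$ and $Q\le T$, the same rates hold for reward-blind rules that set their reference at most $Q$ times.

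At $Q=2T$, the best sampling-free regret is $\tilde\Theta(T^{\max\{1/2,\,1-\alpha/d\}})$. This matches the rate of PSRL exactly when $d\le2\alpha$.

## 6 Conclusions & Future Work

We determined how far reference-model algorithms can be improved. With a bounded number of calls per episode, removing sampling incurs a curse of dimensionality, and no mixture, trust region or gradient search avoids it. Sampling removes the curse for Bayesian regret but not for worst-case regret.

The lower bounds concern the interface of Definition 3.1. They do not cover algorithms that modify the reward or force actions which the planner did not choose. We have not optimized the dependence on $H$ and $d_E$. It remains open whether the dependence on $b$ in Theorem 5.1 is tight, and whether a blind rule attains the linear-Gaussian rates.

## A Proofs

### A.1 Proof of Theorem 5.2

The idle run is defined for every $x\in\mathbb R^K$. Let $w\sim N(0,s^2I_K)$ with $s^{-2}=128\ln(8K)$. Let $P_0$ be the law of the idle run for $x=w$, and let $P_i$ be its law for $x=w+\frac78e_i$.

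Only evaluation answers depend on $x$, and each reveals one inner product $\langle v_j,x\rangle$. By Gram–Schmidt, we may assume that the adaptively chosen nonzero $v_j$ are orthonormal. Given the past, such an answer has law $N(0,s^2)$ under $P_0$ and $N(\frac78v_{j,i},s^2)$ under $P_i$. The chain rule gives
$$\frac1K\sum_i{\rm KL}(P_0\|P_i)=\frac{(7/8)^2}{2s^2K}\,\mathbb E_0\sum_j\|v_j\|^2\le\frac{49Q\ln(8K)}{K}\le\frac{49}{400}.$$

Let $I$ be the set of indices $i$ with $p_i(\mu)>1/3$ in some planning call. Then $|I|\le2Q$. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_iP_i(i\in I)\le\frac{2Q}K+\sqrt{\frac{49}{800}}\le\frac1{200}+\frac14 .$$
Also $\Pr(\|w\|_\infty>1/8)\le2Ke^{-1/(128s^2)}=1/4$. Hence there are fixed $i$ and $w$, with $\|w\|_\infty\le1/8$, such that the idle run for $x=w+\frac78e_i$ has $i\notin I$ with probability at least $1/3$.

This $x$ lies in $[-1,1]^K$ and has $x_i\ge3/4$. When $i\notin I$, every planning call has $\langle p(\mu),x\rangle\le\frac18+\frac7{24}<\frac12$, so by $(\ast)$ the algorithm always stays. By (P3), the regret at $\theta_i$ is at least $\frac13\cdot T\Delta/4$. This model has prior mass $1/K$, which gives the Bayesian bound. ∎

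### A.2 Proof of Theorem 5.3

There are at most $2M$ calls per epoch. A transition at which all models agree changes neither $\hat f$ nor $\mathcal G$, and it has zero width. So the version without draws is sampling-free.

Define the shortfall of epoch $e$ by
$$D_e=\mathbf 1\{f^*\in\mathcal G\}\Big(U(f^*)-\max_{f\text{ listed}}U(f)\Big)_+,$$
and put $D_e=0$ if the epoch does not occur. Lemma B.4 gives $D_e\le\epsilon_M$.

With sampling, $f^*$ and the $M$ draws are i.i.d. given the history at the start of the epoch. The event $D_e>0$ requires $f^*$ to be the unique maximizer of $U$ among those of the $M+1$ models that lie in $\mathcal G$. By symmetry, this has probability at most $1/(M+1)$. Writing $e(t)$ for the epoch of episode $t$, we obtain
$$\sum_tD_{e(t)}\le T\epsilon_M,\qquad\text{and with sampling}\qquad\mathbb E\sum_tD_{e(t)}\le T\sum_{e\le J}\mathbb ED_e\le\frac{TJ\epsilon_M}{M}.\tag{1}$$

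If $f^*\in\mathcal G$ and $f\in\mathcal G$ is the reference in episode $t$, Lemma B.1 gives
$$U(f)-V^{f^*}_{\pi_f}\le L\,\mathbb E^{f^*}_{\pi_f}\sum_h\omega(z_h).\tag{2}$$
By the tower rule and Lemma B.3, the right sides have expected sum at most $LW$. The confidence sets fail with probability at most $1/T$, and each episode has regret at most $2LH$. Adding this contribution to (1) and (2) proves the theorem. ∎

### A.3 Proof of Theorem 5.4

As in A.2, the version without draws is sampling-free.

**Step 1: the number of visits.** The level-0 entry has cap 2 and belongs to every sweep. Once $\tau\le H/T$, it cannot be dismissed, because $\tau\nu-2\lambda H<0$. An epoch therefore has at most $S$ sweeps. Each list has at most $3M$ entries, so there are at most $3MJS\le Q$ visits.

**Step 2: the threshold bounds every mean score.** Fix $f^*$. Within an epoch, an entry $(f,\kappa)$ has scores in $[0,H\kappa]$ with a fixed mean $\bar X$. Suppose it is visited at a threshold $\tau\le\bar X/2$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
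$$\mathbb E\,e^{-X/(H\kappa)}\le e^{-\tau/(H\kappa)}.$$
Thus $\exp\big((\tau\nu-X_1-\dots-X_\nu)/(H\kappa)\big)$ is a supermartingale. By Ville's inequality, the entry is dismissed with probability at most $e^{-\lambda}$.

With probability at least $1-2/T$, no such dismissal occurs and every $\mathcal G$ contains $f^*$. On this event, during a sweep with threshold $\tau$,
$$\bar X\le4\tau\quad\text{for every entry.}\tag{3}$$
In the first sweep this holds because $\bar X\le H$. In a later sweep, each entry was either skipped at threshold $2\tau$, so that $\bar X\le H\kappa<2\tau$, or dismissed there, so that $\bar X<4\tau$.

**Step 3: chaining towards the true model.** Work on the same event. Let $(g,\kappa)$ be an entry and let $g'\in\mathcal G$, with both $g$ and $g'$ within $\kappa$ of $f^*$. At any $z$, each of them differs from $f^*$ by at most $\min\{\kappa,\omega(z)\}$. Two applications of Lemma B.1 and (3) give
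$$U(g)-U(g')\le V^g_{\pi_g}-V^{g'}_{\pi_g}\le2L\bar X\le8L\tau.\tag{4}$$

Let $f$ be the current reference, and let $g_k$ be a level-$k$ entry within $\delta_k$ of $f^*$. Since $\delta_{k-1}\le2\delta_k$, inequality (4) applies to each pair $(g_k,g_{k-1})$. Since $\mathcal F$ has diameter at most 1, it also applies to $(g_0,f)$, and to $(g,f)$ for each listed posterior draw $g$.

Let $U^+$ be the largest value of $U$ among $g_{\bar k}$ and the listed draws. Summing along the chain gives
$$U^+-U(f)\le8L(\bar k+1)\tau.$$
Redefine $D_e=\mathbf 1\{f^*\in\mathcal G\}(U(f^*)-U^+)_+$. Then $D_e\le LH\delta_{\bar k}\le\epsilon_M$, and the symmetry argument of A.2 is unchanged, so (1) holds. Together with (2), this bounds the regret by
$$4LH+LW+\mathbb E\sum_tD_{e(t)}+8L(\bar k+1)\,\mathbb E\sum_t\tau_t,\tag{5}$$
where $\tau_t$ is the threshold in episode $t$.

**Step 4: summing the thresholds.** A visit that lasts $\nu$ episodes was not dismissed after $\nu-1$ of them. Since $\tau\le H\kappa$,
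$$\tau\nu\le X_1+\dots+X_\nu+(\lambda+1)H\kappa.$$
All scores together sum to at most $W$. If $\Sigma$ bounds the sum of the caps in a list, then
$$\sum_t\tau_t\le W+(\lambda+1)HJS\,\Sigma.$$
The nets contribute at most $\sum_k2c\,2^{k(1-1/d)}\le2c(\bar k+1)M^{1-1/d}$ to $\Sigma$, and the draws contribute at most $M$.

Without draws, $3MJS\le T$ gives $LHJS\,\Sigma\le(\bar k+1)T\epsilon_M$. With draws, $JS\,\Sigma\le c(\bar k+1)Q$. Substituting these bounds and (1) into (5), and using $\bar k,\lambda=O(\log T)$, proves both claims. ∎

### A.4 Proof of Corollary 5.5

Theorem 5.3 gives the upper bounds. For blind rules use Theorem 5.4, and when sampling, spend only $\min\{Q,\lceil\sqrt T\rceil\}$ of the budget. If the budget is too small for these theorems, it is polylogarithmic in $T$. One call then suffices, since it gives regret at most $2LHT$.

Theorems 5.1 and 5.2 give the lower bounds that involve $Q$. They apply to blind rules, which make one call each time they set their reference.

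The $\sqrt T$ term is the standard two-point bound. Take two actions leading to $\pm\theta+\xi$ with Gaussian noise, and let the terminal reward be the first coordinate. Let $\theta=\pm\epsilon e_1$ with equal probability, where $\epsilon=\min\{1,\sigma\}/(2\sqrt T)$. The two laws of the history have KL divergence at most $1/2$, and hence total variation distance at most $1/2$. Each episode therefore loses $2\epsilon$ with probability at least $1/4$. ∎

## B Useful Lemmas

Lemmas B.1–B.3 adapt standard arguments from [2, 3].

**Lemma B.1 (Simulation).** For $f,g\in\mathcal F$, let $v_h(y)=\mathbb E\,V^f_{\pi,h+1}(y+\xi)$. Then
$$V^g_\pi-V^f_\pi=\mathbb E^g_\pi\sum_{h<H}\big[v_h(g(z_h))-v_h(f(z_h))\big].$$
Consequently $|V^g_\pi-V^f_\pi|\le L\,\mathbb E^g_\pi\sum_h\|g(z_h)-f(z_h)\|$. In particular, $U$ is $LH$-Lipschitz in $\|\cdot\|_\infty$, and every $\pi_f$ has regret at most $2LH$ per episode.

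*Proof.* Telescope $r(z_h)+V^f_{\pi,h+1}(s_{h+1})-V^f_{\pi,h}(s_h)$ along a trajectory of $g$, and apply the Bellman equation of $f$. Each $v_h$ is $L$-Lipschitz. ∎

**Lemma B.2 (Confidence Sets).** Let $N=HT$, $\varepsilon=1/(2N(1+4T\sigma\sqrt n))$, $m=\lceil(c/\varepsilon)^d\rceil$ and $\beta=H+8\sigma^2\ln(2Tm)$. For each $f^*$, with probability at least $1-1/T$, every set $\mathcal G$ contains $f^*$.

*Proof.* Take an $\varepsilon$-net of $\mathcal F$ with at most $m$ members. By Ville's inequality and a union bound, with probability at least $1-1/(2T)$, every net member $f$ and every prefix of the data satisfy
$$\sum_i\langle\xi_i,(f-f^*)(z_i)\rangle\le\tfrac14\sum_i\|(f-f^*)(z_i)\|^2+2\sigma^2\ln(2Tm).$$
By Markov's inequality, $\sum_{i\le N}\|\xi_i\|\le2TN\sigma\sqrt n$ with probability at least $1-1/(2T)$.

Put $Z=\sum_i\|(\hat f-f^*)(z_i)\|^2$. Least squares optimality gives $Z\le2\sum_i\langle\xi_i,(\hat f-f^*)(z_i)\rangle$. Replacing $\hat f$ by its nearest net member yields
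$$Z\le\tfrac12(Z+2\varepsilon N)+4\sigma^2\ln(2Tm)+4\varepsilon TN\sigma\sqrt n.$$
Hence $Z\le1+8\sigma^2\ln(2Tm)\le\beta$. ∎

**Lemma B.3 (Epochs and Widths).** On every run there are at most $J$ epochs, and the widths $\omega_1,\dots,\omega_N$ of the visited points sum to at most $W$.

*Proof.* Two members of $\mathcal G$ have total squared discrepancy at most $4\beta$ before the epoch and at most $\beta+H\le2\beta$ within it.

Fix $\epsilon\in[1/N,1]$. For each $i$ with $\omega_i>\epsilon$, choose two members of the current $\mathcal G$ that differ by more than $\epsilon$ at $z_i$. Put $z_i$ in the first of a row of buckets on which this pair has total squared discrepancy at most $\epsilon^2$. At most $6\beta/\epsilon^2$ buckets are passed over. Each point is $\epsilon$-independent of its predecessors in its bucket, so a bucket holds at most $d_E$ points. Thus $\#\{i:\omega_i>\epsilon\}\le7d_E\beta/\epsilon^2$, and
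$$\sum_i\omega_i^2=\int_0^12\epsilon\,\#\{i:\omega_i>\epsilon\}\,d\epsilon\le\frac1N+14d_E\beta\ln N\le15d_E\beta\ln N.$$
Each completed epoch contributes at least $\beta$, which bounds the number of epochs. Cauchy–Schwarz bounds $\sum_i\omega_i$. ∎

**Lemma B.4 (Nearly Optimistic Lists).** Without using $r$, one can choose at most $M$ members of $\mathcal G$ such that every $g\in\mathcal G$ has a chosen $f$ with $U(f)\ge U(g)-\epsilon_M$.

*Proof.* In general, take one point of $\mathcal G$ from each covering set of Assumption 2.2 that meets $\mathcal G$, and apply Lemma B.1.

In the linear-Gaussian case, identify $\mathcal G$ with its compact convex set of parameters. Take a ball of radius 2 about a point of $\Theta$. It has a $\delta$-net with at most $M$ points, where $\delta=6M^{-1/d}$. We list the Euclidean projections of these points onto $\mathcal G$.

Fix $\theta'\in\mathcal G$ and its optimal policy $\pi$, and define $v_h$ as in Lemma B.1 with $f=f_{\theta'}$. Each $v_h$ is the Gaussian smoothing of an $L$-Lipschitz function, so its gradient is bounded by $L$ and is $(L/\sigma)$-Lipschitz. Put
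$$G=\sum_h\Phi(z_h)^\top\nabla v_h(f_{\theta'}(z_h)),\qquad\bar G=\mathbb E^{\theta'}_\pi G,\qquad\text{so that }\|G\|\le HL.$$
For $\theta=\theta'+u\in\Theta$, Lemma B.1 and Taylor's theorem give
$$V^\theta_\pi-V^{\theta'}_\pi\ge\mathbb E^\theta_\pi\langle G,u\rangle-HL\|u\|^2/(2\sigma).$$
By Pinsker's inequality, the two trajectory laws are within $\sqrt H\|u\|/(2\sigma)$ in total variation. Replacing $\mathbb E^\theta_\pi$ by $\mathbb E^{\theta'}_\pi$ therefore costs at most $H^{3/2}L\|u\|^2/\sigma$, so
$$U(f_\theta)-U(f_{\theta'})\ge\langle\bar G,u\rangle-\tfrac\Lambda2\|u\|^2.\tag{6}$$

The point $y=\theta'+\bar G/\Lambda$ lies in the ball. Let $y'$ be a net point within $\delta$ of $y$, and let $\theta$ be its projection onto $\mathcal G$. The projection inequality gives $\langle y'-\theta,u\rangle\ge0$. Hence
$$\langle\bar G,u\rangle/\Lambda=\langle y-y',u\rangle+\langle y'-\theta,u\rangle+\|u\|^2\ge\|u\|^2-\delta\|u\|.$$
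The right side of (6) is then at least $\Lambda(\|u\|^2/2-\delta\|u\|)\ge-\Lambda\delta^2/2=-\epsilon_M$. ∎

## C Additional Related Work

Constructing a function on which all queries vanish is a classical method of information-based complexity [11]. Rust [12] showed that randomization can break the curse of dimensionality in solving a known MDP. In our instances planning is trivial, and the curse comes from exploration. Russo and Van Roy [6] observe that stationary rules may need randomization; Theorem 5.1 also covers rules that depend on time. The number of random bits needed by Thompson sampling in multi-armed bandits is studied in [17].

The KL computation in A.1 follows lower bounds for adaptive sensing [13]. Obtaining optimism from several posterior draws goes back to BOSS [14], rare updates under bounded eluder dimension appear in [15], and projecting a net onto a convex body is Dudley's device [16]. Reward bonuses [15] and reward randomization [18] fall outside Definition 3.1. In a different setting and oracle model, $O(H\log\log T)$ calls can suffice [19].
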